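# The Complexity of Making the Gradient Small When Stationary Points Are Scarce

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the sample complexity of finding an $\epsilon$-stationary point of a non-smooth stochastic convex function on $\mathbb R^d$ in terms of the size of the set of such points. If this set has Hausdorff dimension at most $k$, then $\tilde O((k+1)^2)\cdot\sigma^2\epsilon^{-2}\log d$ samples suffice, where $\sigma^2$ bounds the variance of the gradients. The set is unknown to the learner and need not be flat, convex, or a manifold. The bound involves no smoothness constant, Lipschitz constant, or initial distance. It is optimal up to a constant factor for every fixed $k$, whereas the best published general bound is linear in $d$.

Empirical risk minimization fails already for $k=1$. Our method rests on a dichotomy that holds for every convex objective: $O(\log d)$ minibatches reveal either a near-stationary point or a *chord* of the set of near-stationary points. Cutting across the chord at a random place lowers the dimension of that set by one.

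## 1 Introduction

A convex risk can be approximately minimized from a number of samples that depends on neither its dimension nor its smoothness (Shalev-Shwartz et al., 2009). Finding an $\epsilon$-stationary point, meaning a point with a subgradient of norm at most $\epsilon$, is a more delicate task. Foster et al. (2019) showed that a learner who sees each sampled loss in full pays only polylogarithmically for smoothness, and pays nothing for it in one dimension. They asked what happens without smoothness in higher dimensions.

Recent work has made progress on this question. Tian and Royset (2025) showed that empirical subdifferentials need not converge uniformly, even in the plane. Areces, Duchi and Sommers (2026a) nevertheless gave a consistent estimator. They then proved (2026b) that $O(dL^2/\epsilon^2)$ samples suffice for $L$-Lipschitz losses, and that the sample complexity must grow at least logarithmically with $d$.

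Our starting point is a passing remark of Foster et al. They found their bound surprising because a non-smooth function may have just one $\epsilon$-stationary point, which the learner must then hit exactly. More typically, such points form a thin continuum, such as a curve, a face, or a set of sparse vectors. We ask:

> How does the sample complexity depend on the dimension of the set of $\epsilon$-stationary points?

One might expect a $k$-dimensional target with $k\ll d$ to be the hardest case. No amount of approximation lands on it, and an error in any of $d-k$ directions is fatal. We show that such a target can be hit with a number of samples that is only logarithmic in $d$.

| Assumption (all losses convex) | Sample complexity | Source |
|---|---|---|
| $F$ is $H$-smooth, initial distance $R$ | $O\big(\frac{\sigma^2}{\epsilon^2}\log^3\frac{HR}{\epsilon}\big)$ | Foster et al. (2019) |
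| $d=1$ | $O\big(\frac{\sigma^2}{\epsilon^2}\big)$ | Foster et al. (2019) |
| $L$-Lipschitz losses | $O\big(\frac{L^2}{\epsilon^2}\,d\big)$ | Areces et al. (2026b) |
| Stationary set of dimension at most $k$ | $O\big(\frac{\sigma^2}{\epsilon^2}(k+1)^2\log^4(k+2)\log 2d\big)$ | Theorem 2 |
| Stationary set of dimension at most $k$ | $\Omega\big(\frac{\sigma^2}{\epsilon^2}\log 2d\big)$ | Theorem 3 |

*Table 1: Samples needed to find an $\epsilon$-stationary point with constant probability.*

### 1.1 Contributions

- We prove an upper bound that is nearly quadratic in the dimension $k$ of the stationary set and logarithmic in $d$. For each fixed $k$, the sample complexity is $\Theta(\sigma^2\epsilon^{-2}\log d)$.
- We show that empirical risk minimization (ERM) has no finite sample complexity on this class, even for $k=1$ and $d=2$.
- We introduce *recursive slicing*, which removes one dimension of the stationary set per round.

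**Intrinsic versus ambient dimension.** Our bound improves on that of Areces et al. (2026b) whenever $k$ is below $\sqrt d$ by polylogarithmic factors, and it needs only bounded variance. It does not follow by applying their theorem on a subspace: the stationary set may span $\mathbb R^d$, and even a flat one would first have to be identified exactly.

**Exact identification.** The case $k=0$ is that of a sharp minimum. Shapiro and Homem-de-Mello (2000) showed that ERM eventually recovers such a minimum exactly. They also treated piecewise linear problems with finitely many scenarios, and Tian and Royset (2026) extend eventual identification to other losses that obey a uniform law. For general convex losses with $k\ge1$, this property of ERM fails, and a different estimator is needed.

**Methods.** We borrow geometrically increasing regularization from Allen-Zhu (2018), median-of-means tournaments from Lugosi and Mendelson (2019), and validation of a list of candidates from Foster et al. (2019) and Areces et al. (2026a). Reducing a problem one hyperplane at a time appears in private learning (Beimel et al., 2019), where all $d$ coordinates are processed. Here the directions are learned from data, so that $k$ hyperplanes suffice.

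## 2 Setup

Let $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$, where every loss $f(\cdot;z):\mathbb R^d\to\mathbb R$ is convex and every $f(x;\cdot)$ is integrable. Norms are Euclidean unless marked otherwise. We call $(x,g)$ a *graph pair* if $g\in\partial F(x)$. The goal is to output a point of the closed set
$$S_\epsilon(F)=\{x:\operatorname{dist}(0,\partial F(x))\le\epsilon\}.$$
We drop $F$ from this notation when it is clear.

**Function classes.** For an integer $0\le k\le d$, the class $\mathcal F^d_k$ consists of the functions with
$$\mathcal H^{k+1}(S_\epsilon(F))=0,$$
where $\mathcal H^s$ is Hausdorff measure. This holds in particular if $S_\epsilon(F)$ has Hausdorff dimension at most $k$. Following Foster et al., the learner is given a point $x_0$ together with either a bound $R$ on its distance to a minimizer or a bound $\Delta$ on $F(x_0)-\inf F$. Neither quantity appears in our sample bounds.

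**Oracle.** The learner may be randomized, and it observes the whole function $f(\cdot;z_i)$ for independent $z_i\sim\mathcal D$. We assume that $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$ wherever $F$ is differentiable, for a measurable choice of subgradients $\nabla f$, and that $\sigma\ge\epsilon$. Lemma 4 in Appendix A shows that every graph pair $(x,g)$ then admits a selection $u(z)\in\partial f(x;z)$ with
$$\mathbb Eu=g,\qquad \mathbb E\|u-g\|^2\le\sigma^2.\tag{1}$$
Property (1) survives adding a fixed convex quadratic to all losses. It also survives restriction to an affine subspace, which replaces subdifferentials by their orthogonal projections.

**Recap: proximal steps.** For $\lambda>0$, write
$$P_\lambda(y)=\arg\min_x\Big\{F(x)+\frac\lambda2\|x-y\|^2\Big\},\qquad G_\lambda(y)=\lambda(y-P_\lambda(y)).$$
Then $(P_\lambda(y),G_\lambda(y))$ is a graph pair, which we call the *proximal pair* of $y$. The map $P_\lambda$ is $1$-Lipschitz and $G_\lambda$ is $\lambda$-Lipschitz.

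An *$\eta$-block* is the average $\hat F$ of $\lceil2^{11}\sigma^2/\eta^2\rceil$ fresh losses. It is *accurate* at a graph pair $(x,g)$ if $\operatorname{dist}(g,\partial\hat F(x))\le\eta$. By (1) and Chebyshev's inequality, a block is inaccurate at a previously chosen pair with probability at most $2^{-11}$.

If $\hat F$ is accurate at the proximal pair $(x,g)$ of $y$, its own proximal map $\hat P_\lambda$ satisfies
$$\|\hat P_\lambda(y)-P_\lambda(y)\|\le\eta/\lambda.\tag{2}$$
Indeed, $x=\hat P_\lambda(y+(u-g)/\lambda)$ for every $u\in\partial\hat F(x)$.

## 3 Finding a Stationary Point or a Chord

The obvious candidate is ERM. Once the stationary set contains a segment, however, the position of the empirical minimizer along it can encode the sample, and the losses can misbehave at exactly that position. The following example adapts this idea from Tian and Royset (2025) and Areces et al. (2026a).

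**Proposition 1.** *For every $m$ there is an instance on $\mathbb R^2$ with $\sigma^2=5$ such that $S_{1/2}$ lies in a line and, with probability at least $0.99$, the empirical minimizer on $m$ samples is unique and lies outside $S_{1/2}$.*

Our method is easiest to describe with some outside help. A *guided procedure* may request bits from a guide, who knows the instance and the run so far but not future samples. The guide can be removed by trying every possible sequence of answers and validating the outputs.

**Lemma 1.** *Suppose a guided procedure almost surely returns a point of $S_{\epsilon/2}$, using at most $n$ samples and $B\ge1$ bits in expectation. Then for $\delta\in(0,1/2]$, an unguided algorithm returns a point of $S_\epsilon$ with probability $1-\delta$ from $O\big((n+B\sigma^2/\epsilon^2)\log(2/\delta)\big)$ samples.*

To *estimate* $P_\lambda(y)$ will mean to draw $\eta$-blocks until the guide confirms (2). This costs $O(1)$ blocks and bits in expectation.

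Two points $y_0,y_1$ at distance $\ell>0$ form a **$(\gamma,\theta,\beta)$-chord** if there are graph pairs $(p_0,q_0)$ and $(p_1,q_1)$ with
$$\|q_i\|\le\gamma,\qquad\|y_i-p_i\|\le\theta\ell,\qquad\langle q_1-q_0,p_1-p_0\rangle\le\beta\ell.$$
So both ends are close to $S_\gamma$ relative to their separation, and $\beta$ limits how much the slope changes along the chord. The learner knows only $y_0$ and $y_1$.

Our first theorem assumes nothing about the dimension of the stationary set.

**Theorem 1.** *Suppose the losses are strongly convex, with any positive modulus, on an affine space of dimension at most $d$, and satisfy (1). For every $\gamma>0$ and $0<\theta\le1/15$, there is a guided procedure that almost surely returns either a point of $S_\gamma$ or a $(\gamma,\theta,3\gamma)$-chord. In expectation it uses $O(\log(d/\theta))$ bits and $O(\log(d/\theta))$ $\eta$-blocks, where $\eta=\theta\gamma/8$.*

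The proof is in Appendix A. The difficulty is that the relevant length scale can be arbitrarily small, so there are infinitely many scales to search. We read the scale off the disagreement between two independent tournaments. If there is no disagreement, the winner is stationary.

Otherwise we move much closer to the stationary set than this scale, and probe with proximal steps in adaptively chosen directions. A probe that is not pulled back gives a chord. If all probes were pulled back, they would certify that the tournament is far more concentrated than it really is.

## 4 Sample Complexity of Finding Scarce Stationary Points

A chord supplies a direction in which $F$ is nearly flat. Restricting $F$ to a hyperplane across the chord should therefore introduce only a small Lagrange multiplier. To keep the total loss over $k$ restrictions small, we first make the chord straighter and more precise.

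**Lemma 2 (Straightening).** *Let $\Gamma>0$, let $T\ge4$ be an integer, and put $\theta_0=1/(15T)$. A guided procedure turns a $(\Gamma/2,\theta_0,\theta_0\Gamma)$-chord into a $(\Gamma,\theta,\theta\Gamma)$-chord with $\theta=2^{-T}\theta_0$. In expectation it uses $O(T\log T)$ bits and $O(T)$ $\eta$-blocks, where $\eta=\Gamma/(5760T^2)$.*

**Lemma 3 (Slicing).** *Let $(y_0,y_1)$ be a $(\Gamma,\theta,\theta\Gamma)$-chord of length $\ell$, where $\Gamma\le\epsilon/16$ and $\theta\le\Gamma^2/\epsilon^2$. For $t\in[\frac13,\frac23]$, let $\Pi$ be the hyperplane through $y_t=(1-t)y_0+ty_1$ orthogonal to the chord, and define*
$$F^+(x)=F(x)+\frac{3\epsilon}{2\ell}\|x-y_t\|^2,\qquad x\in\Pi.$$
*Then $S_\alpha(F^+)\subseteq\Pi\cap S_{\sqrt{\alpha^2+9\Gamma^2}}(F)$ for all $0\le\alpha\le\epsilon/4$.*

---

**Algorithm 1: Recursive Slicing (guided)**

Set $\Gamma=\epsilon/(16\sqrt{k+1})$, $T=4+\lceil\log_2(k+1)\rceil$, $\theta_0=1/(15T)$ and $\gamma_0=\theta_0\Gamma/3$.

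Let $F_0=F+\frac{\lambda_0}2\|\cdot-x_0\|^2$, where $\lambda_0=\epsilon/(4R)$ or $\lambda_0=\epsilon^2/(32\Delta)$.

For $j=0,1,\dots,k$:

1. Apply Theorem 1 to $F_j$ with parameters $(\gamma_0,\theta_0)$. If it gives a point, **return** that point.
2. Otherwise, straighten the chord using Lemma 2.
3. Draw $t$ uniformly from $[\frac13,\frac23]$, and let $F_{j+1}=F_j^+$ as in Lemma 3.

---

Every quadratic term and restriction is also applied to the losses drawn afterwards. A random slice lowers the dimension of the stationary set by one, but that set can never become empty. The algorithm must therefore return a point.

**Theorem 2.** *For every $F\in\mathcal F^d_k$ and $\delta\in(0,1/2]$, Algorithm 1, with its guide removed by Lemma 1, finds an $\epsilon$-stationary point with probability at least $1-\delta$ using*
$$m\le O\left(\frac{\sigma^2}{\epsilon^2}\,(k+1)^2\log^4(k+2)\,\log(2d)\,\log\frac2\delta\right)$$
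*samples.*

The proofs are in Appendix B. We record two consequences, in which $\tilde O$ hides factors logarithmic in $k$ or $L/\alpha$, and $R$ or $\Delta$ is given as before.

**Corollary 1.** *Each of the following holds with probability $3/4$.*

*(a) Suppose the set $X^*$ of minimizers has dimension $k$, and $F\ge\min F+2\epsilon\operatorname{dist}(\cdot,X^*)$. Then an exact minimizer can be found from $\tilde O((k+1)^2)\,\sigma^2\epsilon^{-2}\log(2d)$ samples.*

*(b) For arbitrary convex $L$-Lipschitz losses, $\alpha>0$ and $\epsilon\le L$, an $\epsilon$-stationary point of $\mathbb Ef(x;z)+\alpha\|x\|_1$ can be found from $\tilde O((1+L/\alpha)^4)\,L^2\epsilon^{-2}\log(2d)$ samples.*

Part (a) concerns weak sharp minima (Burke and Ferris, 1993). Theorem 2 also covers functions that are partly smooth at a unique nondegenerate minimizer. For these, $S_\epsilon$ lies in the active manifold once $\epsilon$ is small enough (Hare and Lewis, 2004), so $k$ can be taken to be the dimension of that manifold.

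The dependence on $d$, $\sigma$ and $\epsilon$ cannot be improved.

**Theorem 3.** *Let $0\le k\le d$ and $\sigma\ge4\epsilon$. Any algorithm that finds an $\epsilon$-stationary point with probability $3/4$ throughout $\mathcal F^d_k$ needs at least $\frac{\sigma^2}{64\epsilon^2}\log_2(2d)$ samples.*

This is the unseen-coordinate argument of Shalev-Shwartz et al. (2009), which Areces et al. (2026b) adapted to stationarity. Appendix C gives a short version for our function class and noise model.

## 5 Discussion

For stationary sets of any fixed dimension, the sample complexity is $\Theta(\sigma^2\epsilon^{-2}\log d)$, whatever their shape. Our analysis leaves three questions.

1. *What is the right exponent of $k$?* We prove no lower bound in $k$. One factor of $k$ in Theorem 2 counts the rounds, and the other pays for the errors they accumulate. At $k=d$, the result of Areces et al. (2026b) shows that one factor is enough for Lipschitz losses.

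2. *Efficient implementation.* Theorem 2 is a statistical result. Removing the guide creates a list of size $\exp(\tilde O(k+1)\log 2d)$, and we give no efficient way to compute the center of a tournament.

3. *Monotone operators.* Straightening and slicing use only monotonicity of $\partial F$, whereas the tournament compares function values. Does Theorem 1 hold for random monotone operators?

## A Proofs from Section 3: Upper Bounds

**Lemma 4.** *Every graph pair admits a selection satisfying (1).*

**Proof.** For fixed $x$, the set of vectors $g$ that admit such a selection is convex. The set $\partial F(x)$ is the convex hull of the compact set of limits $\lim\nabla F(x_n)$, taken over points of differentiability $x_n\to x$ (Rockafellar, 1970, Theorem 25.6). It thus suffices to treat one such limit $g$.

The functions $u_n=\nabla f(x_n;\cdot)$ have means $\nabla F(x_n)$ and are bounded in $L^2(\mathcal D)$. A subsequence converges weakly to some $u$, which has mean $g$ and variance at most $\sigma^2$. For every event $A$ and point $y$,
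$$\mathbb E\,\mathbf 1_A\big[f(y;z)-f(x_n;z)-\langle u_n,y-x_n\rangle\big]\ge0.$$
The function $\mathbb E\mathbf 1_Af(\cdot;z)$ is finite and convex, hence continuous, so this inequality passes to the limit. Letting $y$ range over rational points gives $u(z)\in\partial f(x;z)$ almost surely. ∎

**Lemma 5.** *Suppose that $\langle g-q,x-p\rangle\ge-E$ for all graph pairs $(x,g)$. Then for all $y$ and $\lambda>0$,*
$$\|G_\lambda(y)\|^2\le\|q\|^2+\lambda^2\|y-p\|^2+2\lambda E.$$
*In particular, $\|G_\lambda(y)\|\le\|q\|+\lambda\|y-p\|$ whenever $(p,q)$ is a graph pair.*

**Proof.** Let $(x,g)$ be the proximal pair of $y$, and let $\xi=\lambda(y-p)$. Since $\lambda(x-p)=\xi-g$, the hypothesis reads
$$\Big\|g-\frac{q+\xi}2\Big\|^2\le\Big\|\frac{q-\xi}2\Big\|^2+\lambda E.$$
Apply $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and the parallelogram law. For a graph pair, monotonicity of $\partial F$ allows $E=0$. ∎

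### Proof of Lemma 1

Draw $\lceil4n\rceil$ samples and the procedure's internal randomness. Run the procedure on them once for each string of $\lceil4B\rceil$ bits. Abandon any run that exhausts its samples or bits, or that reaches an undefined operation. By Markov's inequality, the correctly guided run is among those completed with probability at least $1/2$. After $\lceil\log_2(2/\delta)\rceil$ independent repetitions, the list of outputs meets $S_{\epsilon/2}$ with probability at least $1-\delta/2$.

It remains to choose from the list. Fix $x$, let $g$ be the shortest element of $\partial F(x)$, and take $u$ from (1). Let $\bar u$ be the average of $u$ over a fresh block $\hat F$. We claim that
$$\big|\operatorname{dist}(0,\partial\hat F(x))-\|g\|\big|\le\|\bar u-g\|.$$
The upper estimate holds because $\bar u\in\partial\hat F(x)$.

For the lower estimate, assume $g\ne0$ and put $v=-g/\|g\|$. The directional derivative of $F$ at $x$ along $v$ is $\langle g,v\rangle$. That of $f(\cdot;z)$ is at least $\langle u(z),v\rangle$, and by monotone convergence its mean is $\langle g,v\rangle$. So it equals $\langle u(z),v\rangle$ almost surely. Every $u'\in\partial\hat F(x)$ therefore satisfies $\langle u',v\rangle\le\langle\bar u,v\rangle\le-\|g\|+\|\bar u-g\|$, which proves the claim.

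Score each listed point by the median of $\operatorname{dist}(0,\partial\hat F(x))$ over $O(B+\log(2/\delta))$ fresh $(\epsilon/4)$-blocks. By Hoeffding's inequality and a union bound, all scores are within $\epsilon/4$ of the truth with probability at least $1-\delta/2$. The point with the smallest score then lies in $S_\epsilon$. ∎

### Proof of Theorem 1

It suffices to check the first two conditions in the definition of a chord, since they imply $\langle q_1-q_0,p_1-p_0\rangle\le2\gamma(1+2\theta)\ell\le3\gamma\ell$. Recall that $\gamma=8\eta/\theta$.

**Tournaments.** Let $K=\lceil\log_2(4d)\rceil$. A *tournament* consists of $2K-1$ independent $\eta$-blocks $\hat F_j$. Write $x'\preceq x$ if $\hat F_j(x')\le\hat F_j(x)$ for at least $K$ indices $j$, and define
$$\rho(x)=\sup\{\|x'-x\|:x'\preceq x\}.$$
This is finite by strong convexity. Any two points are comparable, so $\|x-x'\|\le\max\{\rho(x),\rho(x')\}$. In particular, $\rho$ has bounded sublevel sets.

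The function $\rho$ is also lower semicontinuous. Indeed, if $x'\preceq x$ and $x'\ne x$, then every point strictly between them is strictly better than $x$ on $K$ blocks, and this persists when $x$ is perturbed.

Hence $\rho$ has a minimizer $X$, chosen by a fixed measurable rule and called the *center*. For every point $p$,
$$\rho(X)\le\rho(p),\qquad\|X-p\|\le\rho(p).\tag{3}$$

**Step 1: Finding the scale.** Run two independent tournaments, with centers $X,X'$ and radius functions $\rho,\rho'$. Put
$$D=\|X-X'\|+\rho(X),$$
and let $D_*$ be a median of $D$.

By (3), $D\le2\rho(p)+\rho'(p)$ for every fixed $p$. Thus $\Pr[\rho(p)<D_*/3]^2\le\Pr[D<D_*]\le1/2$, and so
$$\Pr[\rho(p)\ge D_*/3]\ge1/4\qquad\text{for every fixed }p.\tag{4}$$

We also claim that
$$\Pr[\operatorname{dist}(X',S_{4\eta})\le2D]\ge1-2^{-10}.\tag{5}$$
Condition on $X'=y$, and suppose $r_0=\operatorname{dist}(y,S_{4\eta})>0$. Let $(x,g)$ be the proximal pair of $y$ for $\lambda=4\eta/r_0$, and put $\tau=\|y-x\|=\|g\|/\lambda$. If $\|g\|<4\eta$, then $x$ would be a point of $S_{4\eta}$ at distance less than $r_0$ from $y$. So $\|g\|\ge4\eta$ and $\tau\ge r_0$.

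The vector $g$ points from $x$ to $y$. Hence, if $\hat F_j$ is accurate at $(x,g)$ and $\|x'-y\|\le\tau/2$, then
$$\hat F_j(x')-\hat F_j(x)\ge\langle g,x'-x\rangle-\eta\|x'-x\|\ge\|g\|\frac\tau2-\eta\frac{3\tau}2>0.$$
By Markov's inequality, with probability at least $1-2^{-10}$, at least $K$ blocks of the first tournament are accurate at $(x,g)$. In that case either $\|X-y\|>\tau/2$, or else $x\preceq X$ and $\rho(X)\ge\tau/2$. Either way $D\ge r_0/2$, which proves (5).

The guide has this step repeated until
$$D\le D_*\qquad\text{and}\qquad\operatorname{dist}(X',S_{4\eta})\le2D.$$
Each attempt succeeds with probability at least $0.49$. If $D=0$, return $X'$, which lies in $S_{4\eta}\subseteq S_\gamma$. From now on assume $D>0$.

**Step 2: Zooming in.** We maintain a point $y$ and a radius $r$ with
$$\operatorname{dist}(y,S_{3\eta/\theta})\le r,\tag{6}$$
starting from $(y,r)=(X',2D)$. Set $\lambda=2\eta/r$, and estimate $P_\lambda(y)$ by a point $y'$ with error at most $r/2$. Lemma 5 gives $\|G_\lambda(y)\|\le3\eta/\theta+2\eta\le\gamma$. There are two cases.

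- If $\|y'-y\|\ge r/\theta$, then $(y,y')$ is a chord of the required kind. Return it.
- Otherwise $\|G_\lambda(y)\|\le\lambda(r/\theta+r/2)\le3\eta/\theta$. So (6) holds for $(y',r/2)$, and we continue from there.

After $O(\log(d/\theta))$ iterations, either we have returned a chord or
$$h:=\frac r\theta<\frac{D}{80\sqrt d}.\tag{7}$$

**Step 3: Probing.** Keep the final $y$ and $r$, and let $\lambda=2\eta/r$. For the analysis, use (6) to fix a graph pair $(p,q)$ with $\|p-y\|\le r$ and $\|q\|\le3\eta/\theta$. Draw a fresh tournament.

To *probe* block $j$ in a unit direction $e$ is to compute that block's proximal point $\hat x$ of $y+2he$. Call the block *usable* for $e$ if it is accurate both at $(p,q)$ and at the proximal pair of $y+2he$. Call the probe *long* if $\|\hat x-y\|\ge h$, and *short* otherwise.

*A long probe of a usable block gives a chord.* By Lemma 5,
$$\|G_\lambda(y+2he)\|\le3\eta/\theta+\lambda(2h+r)\le\gamma.$$
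By (2) and (6), both $\hat x$ and $y$ are then within $r=\theta h$ of $S_\gamma$. So $(y,\hat x)$ is a chord.

*A short probe of a usable block gives a linear inequality.* Put $v=e+(y-\hat x)/(2h)$. Then $\|v-e\|\le1/2$ and $(4\eta/\theta)v\in\partial\hat F_j(\hat x)$. The block also has a subgradient at $p$ of norm at most $4\eta/\theta$. Therefore, for all $x$,
$$\hat F_j(x)\ge\hat F_j(p)+\frac{4\eta}\theta\big(\langle v,x-\hat x\rangle-\|\hat x-p\|\big).$$
Since $\|v\|\le3/2$ and $\|\hat x-p\|\le2h$, we obtain
$$\hat F_j(x)\le\hat F_j(p)\quad\Longrightarrow\quad\langle v,x-p\rangle\le5h.\tag{8}$$

We now choose the directions by successive approximation. Fix an orthonormal basis. For each set $I$ of $K$ blocks and each signed basis vector $w_0$, define a *pass* as follows. Start with $w=w_0$ and visit the blocks of $I$ in increasing order, stopping if $w=0$. At each block, with $e=w/\|w\|$:

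- if the block is not usable for $e$, skip it;
- if it is usable and its probe is long, stop with a chord;
- otherwise replace $w$ by $w-\|w\|v$, which at least halves $\|w\|$.

Within a pass, $e$ depends only on earlier blocks. So each block is skipped with conditional probability at most $2^{-10}$, and the pass skips $K/2$ or more blocks with probability at most $2^K2^{-5K}$. There are at most $2^{2K-1}\cdot2d$ passes. The probability that any of them skips this many is at most $d\,2^{-2K}\le1/8$.

Combine this with (4) and $D\le D_*$. With probability at least $1/8$, every pass skips fewer than $K/2$ blocks, and some $x\preceq p$ has $\|x-p\|\ge D/4$. On this event, let $I$ consist of $K$ blocks with $\hat F_j(x)\le\hat F_j(p)$, and choose $w_0$ with $\langle w_0,x-p\rangle\ge\|x-p\|/\sqrt d$.

Suppose this pass finds no chord. Its final vector then has $\|w\|\le2^{-K/2}\le1/(2\sqrt d)$. Moreover, $w_0-w$ is a nonnegative combination of vectors $v$ satisfying $\langle v,x-p\rangle\le5h$ by (8), with coefficients summing to at most $2$. Hence
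$$\frac{D}{8\sqrt d}\le\frac{\|x-p\|}{2\sqrt d}\le\langle w_0-w,x-p\rangle\le10h,$$
which contradicts (7).

So with probability at least $1/8$, some pass finds a chord. The guide requests fresh tournaments until this happens. It then names $w_0$ and the usable blocks of that pass, using $O(\log2d)$ bits. The procedure replays those probes and returns the chord. Adding the costs of the three steps proves the theorem. ∎

## B Proofs from Section 4: Upper Bounds

For a chord, write $a=(y_1-y_0)/\ell$. Let $y_t,p_t,q_t$ denote the linear interpolations for $t\in[0,1]$, so that $\|y_t-p_t\|\le\theta\ell$.

### Proof of Lemma 2

We show how to turn a $(\gamma,\theta,\theta\Gamma)$-chord with $\theta\le1/(15T)$ into a $(\gamma',\theta/2,\theta\Gamma/2)$-chord, where
$$\gamma'^2=\gamma^2+\frac{\Gamma^2}{T^2}+\frac{\Gamma^2}{2T},$$
provided that $\gamma'\le\Gamma$. Applying this $T$ times proves the lemma, because $\frac14+\frac1T+\frac12\le1$.

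*Gradients along the chord.* Let $E=\langle q_1-q_0,p_1-p_0\rangle\in[0,\theta\Gamma\ell]$. For every graph pair $(x,g)$,
$$\langle g-q_t,x-p_t\rangle=(1-t)\langle g-q_0,x-p_0\rangle+t\langle g-q_1,x-p_1\rangle-t(1-t)E\ge-\frac E4.$$
This is the transportation formula of Burachik et al. (1999). Set $\lambda=\Gamma/(T\theta\ell)$, and let $(x_t,g_t)$ be the proximal pair of $y_t$. Lemma 5 gives $\|g_t\|\le\gamma'\le\Gamma$. Consequently
$$\|x_t-p_t\|\le\theta\ell+\Gamma/\lambda\le2T\theta\ell.$$

*Slope variation on the middle third.* Monotonicity between $(x_t,g_t)$ and $(p_1,q_1)$ gives
$$(1-t)\langle g_t-q_1,p_1-p_0\rangle\le\langle g_t-q_1,x_t-p_t\rangle\le4T\theta\Gamma\ell.$$
Symmetrically, $t\langle q_0-g_t,p_1-p_0\rangle\le4T\theta\Gamma\ell$. Use the first inequality at $t=2/3$ and the second at $t=1/3$, and add $E$. Since $\|p_1-p_0-\ell a\|\le2\theta\ell$, we get
$$\langle g_{2/3}-g_{1/3},a\rangle\le(24T+1+4)\theta\Gamma\le30T\theta\Gamma.$$

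*The new chord.* Divide $[\frac13,\frac23]$ into $240T$ equal intervals. One of them, say $[s,t]$, has $\langle g_t-g_s,a\rangle\le\theta\Gamma/8$, and the guide names it. With $\tau=\ell/(720T)$, we have $x_t-x_s=\tau a-(g_t-g_s)/\lambda$. Thus
$$\langle g_t-g_s,x_t-x_s\rangle\le\frac{\theta\Gamma\tau}8,\qquad\langle x_t-x_s,a\rangle\ge\tau(1-90T^2\theta^2)\ge\frac\tau2.$$
Estimate $x_s$ and $x_t$, each with error at most $\eta/\lambda=\theta\tau/8$. The estimates are at distance at least $\tau/4$ from each other. They therefore form a $(\gamma',\theta/2,\theta\Gamma/2)$-chord, witnessed by $(x_s,g_s)$ and $(x_t,g_t)$. ∎

### Proof of Lemma 3

Let $x\in S_\alpha(F^+)$, and put $\lambda=3\epsilon/\ell$ and $v=\lambda(x-y_t)$, so that $v\perp a$. There is a subgradient $g=g_\perp+\mu a\in\partial F(x)$ with $g_\perp\perp a$ and $\|g_\perp+v\|\le\alpha$.

Write $\mu_i=\langle q_i,a\rangle$ and $\nu=|\mu-(\mu_0+\mu_1)/2|$. The chord conditions give $\mu_1-\mu_0\le5\theta\Gamma$ and $|\mu|\le\nu+\Gamma$.

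Up to errors of norm at most $3\theta\epsilon$, the vectors $\lambda(x-p_1)$ and $\lambda(x-p_0)$ equal $v-3\epsilon(1-t)a$ and $v+3\epsilon ta$, respectively. Monotonicity therefore yields
$$\langle g-q_1,v\rangle\ge3\epsilon(1-t)(\mu-\mu_1)-3\theta\epsilon(\|g\|+\Gamma),$$
$$\langle g-q_0,v\rangle\ge3\epsilon t(\mu_0-\mu)-3\theta\epsilon(\|g\|+\Gamma).$$
One of $\mu-\mu_1$ and $\mu_0-\mu$ is at least $\nu-\frac52\theta\Gamma$. Since $t\in[\frac13,\frac23]$, some $i\in\{0,1\}$ satisfies
$$\langle g-q_i,v\rangle\ge\epsilon\nu-3\theta\epsilon(\|g\|+3\Gamma).$$
Substituting this in the identity
$$\|g_\perp+v\|^2=\|g_\perp\|^2+2\langle g-q_i,v\rangle+\|v+q_i\|^2-\|q_i\|^2$$
gives
$$\|g_\perp\|^2+2\epsilon\nu\le\alpha^2+\Gamma^2+6\theta\epsilon(\|g\|+3\Gamma).\tag{9}$$

We first derive a crude bound on $\|g\|$. Since $\|g\|\le\|g_\perp\|+\nu+\Gamma$,
$$2\epsilon(\|g\|-\Gamma)\le\epsilon^2+\|g_\perp\|^2+2\epsilon\nu.$$
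Combine this with (9), and use $\alpha\le\epsilon/4$, $\Gamma\le\epsilon/16$ and $\theta\le1/256$. The result is $\|g\|\le2\epsilon/3$.

It follows that $\|g\|+3\Gamma\le\epsilon$ and $\nu\le\epsilon$. Hence $\mu^2\le2\nu^2+2\Gamma^2\le2\epsilon\nu+2\Gamma^2$. A second use of (9) gives
$$\|g\|^2\le\alpha^2+3\Gamma^2+6\theta\epsilon^2\le\alpha^2+9\Gamma^2.\qquad∎$$

### Proof of Theorem 2

*Initialization.* If $\zeta\in\partial F_0(x)$, then $x=P_{\lambda_0}(x_0+\zeta/\lambda_0)$, where the proximal map is that of $F$. So $F$ has a subgradient at $x$ of norm at most $\|\zeta\|+\|G_{\lambda_0}(x_0)\|$. The last term is at most $\lambda_0R$ or $\sqrt{2\lambda_0\Delta}$, according to the case, and each of these equals $\epsilon/4$. Hence
$$S_{\epsilon/4}(F_0)\subseteq S_{\epsilon/2}(F).$$
The losses of every $F_j$ are strongly convex and satisfy (1), so Theorem 1 applies to them.

*Correctness.* Since $3\gamma_0=\theta_0\Gamma$, a chord from Theorem 1 meets the hypothesis of Lemma 2. After straightening,
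$$\theta=2^{-T}\theta_0\le\frac1{256(k+1)}=\frac{\Gamma^2}{\epsilon^2},$$
so Lemma 3 applies. For $0\le j\le k+1$, put $\alpha_j^2=\epsilon^2/16-9j\Gamma^2\ge\Gamma^2$. Whenever $F_j$ is constructed, let $A_j=S_{\alpha_j}(F_j)$. If $\Pi_j$ is the hyperplane chosen in round $j$, Lemma 3 gives
$$A_{j+1}\subseteq\Pi_j\cap A_j.$$
A point returned in round $j$ lies in $S_{\gamma_0}(F_j)\subseteq A_j\subseteq A_0\subseteq S_{\epsilon/2}(F)$.

*Termination.* We use the following consequence of Eilenberg's inequality (Mattila, 1995, Theorem 7.7). If $s\ge0$, $\mathcal H^{s+1}(A)=0$ and $a$ is a unit vector, then $\mathcal H^s(A\cap\{x:\langle a,x\rangle=c\})=0$ for Lebesgue-almost every $c$.

By assumption, $\mathcal H^{k+1}(A_0)=0$. In each round, $t$ is drawn after $A_j$ and the chord are fixed. By induction, $\mathcal H^{k+1-j}(A_j)=0$ almost surely whenever $F_j$ is constructed. For $j=k+1$, this says that $A_{k+1}$ is empty. But $A_{k+1}$ would contain the minimizer of the strongly convex function $F_{k+1}$. So almost surely $F_{k+1}$ is never constructed, and the algorithm returns a point.

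*Cost.* Every block has $\eta=\Theta(\Gamma/T^2)$, and therefore contains $O((k+1)T^4\sigma^2/\epsilon^2)$ samples. Since $k\le d$, we have $T=O(\log2d)$. Conditionally on the past, each round uses $O(\log2d)$ blocks and $O(\log2d+T\log T)$ bits in expectation. Lemma 1 thus applies with
$$n=O\Big((k+1)^2T^4\frac{\sigma^2}{\epsilon^2}\log2d\Big),\qquad B=O\big((k+1)T\log2d\big).$$
The term $n$ dominates $B\sigma^2/\epsilon^2$, which gives the stated bound. ∎

### Proof of Corollary 1

(a) For any graph pair $(x,g)$, convexity gives $F(x)-\min F\le\|g\|\operatorname{dist}(x,X^*)$. Hence $S_\epsilon=X^*$, and Theorem 2 applies.

(b) At an $\epsilon$-stationary point $x$, some $s\in\partial\|\cdot\|_1(x)$ satisfies $\alpha\|s\|\le L+\epsilon\le2L$. Since $|s_i|=1$ on the support of $x$, that support has size at most $k=\min\{d,\lfloor4L^2/\alpha^2\rfloor\}$. So $S_\epsilon$ lies in a finite union of $k$-dimensional subspaces. Apply Theorem 2 with $\sigma=L$. ∎

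## C Proofs of the Lower Bounds

### Proof of Proposition 1

Let $z$ be uniform on $\{1,\dots,n\}$, where $n=100m^2$. The numbers $t_A=\frac1m\sum_{z\in A}2^{-z}$, indexed by $m$-element subsets $A$, are distinct. Choose a smooth bump function $\psi$ with $\psi(0)>0$ and $|\psi'|,|\psi''|\le1$, narrow enough that the translates $\psi(\cdot-t_A)$ have disjoint supports. Define
$$\phi_z(t)=\sum_{A\ni z}\psi(t-t_A),\qquad f(t,y;z)=(t-2^{-z})^2+|y-\phi_z(t)|.$$
Each loss is the maximum of two convex functions. Its subgradients are within $\sqrt5$ of $(2t,0)$, so the variance is at most $5$.

For each $t$, at most $m$ of the values $\phi_z(t)$ are nonzero. When $y\ne0$, every subgradient of $F$ at $(t,y)$ thus has second coordinate of magnitude at least $1-2m/n>1/2$. Hence $S_{1/2}\subseteq\{y=0\}$.

With probability at least $0.99$, the samples are distinct and form a set $A$. The quadratic part of the empirical risk is then minimized only at $t=t_A$. There, the remaining nonnegative part vanishes only at $y=\psi(0)$. The unique empirical minimizer is therefore $(t_A,\psi(0))\notin S_{1/2}$. ∎

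### Proof of Theorem 3

Let $\pi=16\epsilon^2/\sigma^2\le1$. Let $z=(b,J)$, where $b\sim\mathrm{Bernoulli}(\pi)$ and $J$ is an independent uniformly random subset of $\{1,\dots,d\}$. Writing $v_J$ for the restriction of $v$ to the coordinates in $J$, set
$$f(x;z)=\frac{4\epsilon b}{\pi}\,\|(x-x^*)_J\|.$$
Here $x^*$ is drawn uniformly from a cube around $x_0$, small enough to respect the given bound $R$ or $\Delta$. The gradients have second moment at most $16\epsilon^2/\pi=\sigma^2$.

Since $\|v_J\|+\|v_{J^c}\|\ge\|v\|$, we have $F(x)\ge2\epsilon\|x-x^*\|$, while $F(x^*)=0$. Thus $S_\epsilon=\{x^*\}$, and $F\in\mathcal F^d_k$ for every $k$.

Suppose that $4\pi m\le\log_2(2d)$. With probability at least $3/4$, fewer than $\log_2(2d)$ samples have $b=1$. Conditionally on such values of $b$, each coordinate is missed by all of their sets $J$ with probability at least $1/(2d)$, independently across coordinates. Some coordinate is therefore missed with overall probability at least $\frac34(1-e^{-1/2})>\frac14$.

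The observed losses do not depend on a missed coordinate of $x^*$. That coordinate remains uniformly distributed given the data, so on this event the algorithm outputs $x^*$ with probability zero. ∎
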